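# A Short Proof of the Regret Bound for Learning Extensive-Form Games with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit regret minimization in two-player zero-sum imperfect information extensive-form games (IIEFGs) with linear rewards and bandit feedback. The paper *Towards Provably Efficient Learning of Extensive-Form Games with Imperfect Information and Linear Function Approximation* bounds the regret of its algorithm `LSOMD` by $\mathcal O(\sqrt{(d+1/\rho)HX^2T\log A})$. We give a short, self-contained proof of this theorem, with the same assumptions and parameters and with the explicit constant $2\sqrt2$. The original proof solves the mirror descent update and represents its log-partition function through random pure policies. We replace these steps by the chain rule for relative entropy along one path of the tree. Separately, we show that the paper's two bounds for its second algorithm, `LSFTRL`, are false as stated, and we recover both rates by modifying the loss estimate.

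## 1 Introduction

In an IIEFG (Kuhn, 1953), a player observes an information set (*infoset*) instead of the state. With $X$ infosets, $A$ actions and $T$ episodes of bandit feedback, tabular algorithms have regret of order $\sqrt{XAT}$, up to logarithms and powers of the horizon $H$ (Bai et al., 2022a; Fiegel et al., 2023).

The source paper (Anonymous, n.d.) shows that the polynomial dependence on $A$ disappears when rewards are linear in $d$ features. Its leading result, Theorem 3.3, concerns online mirror descent (OMD) with the dilated entropy and a least-squares loss estimate. This estimate is dense and takes both signs, so most of the proof goes into the stability term. That part has four stages:

1. A backward induction solves the update (Proposition C.1 there).
2. A telescoping identity expresses stability through a log-partition function (Lemma D.2).
3. A second backward induction writes the partition function as an expectation over random pure policies (Lemma D.3).
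4. The expectation is expanded and bounded by Cauchy–Schwarz (Lemma D.5).

The resulting bound is just a sum over coordinates, as it would be for the ordinary entropy. This suggests a question:

*Can stability be bounded one coordinate at a time, without solving the update?*

It can. Our contributions are as follows.

- We prove Theorem 3.3 at full strength. The four stages are replaced by the observation that the unnormalized relative entropy between two realization plans is at most $X$ times their dilated divergence (Lemma 3.5). The whole proof is in Appendices A and B and invokes no lemma of the source paper.
- We examine the other two upper bounds of the source paper, its Theorems 4.2 and 4.4. They cannot be proved as stated, because `LSFTRL` has regret $T-o(T)$ on matching pennies. We prove both rates for a corrected algorithm. The proof of Theorem 3.3 does not depend on this part.

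Table 1: What each route to the stability bound uses.

| Route | Solution of the update | Distribution over pure policies | Argument on the tree |
|---|---|---|---|
| Source paper | Yes | Yes | Two backward inductions and a telescoping identity |
| Reduction to Hedge (Section 1.1) | Yes | Yes | Equivalence of two algorithms |
| This paper | No | No | Chain rule along one path |

### 1.1 Related Work

**Dilated entropy** This regularizer is due to Hoda et al. (2010). Kozuno et al. (2021) and Bai et al. (2022a) analyze it under bandit feedback, with estimates supported on one trajectory. Farina et al. (2021b) prove a local-norm bound for a differently weighted version and nonnegative losses. Bai et al. (2022b) identify dilated-entropy OMD with Hedge over pure policies, as kernelized by Farina et al. (2022). This gives another route to Theorem 3.3, but it moves the log-partition recursion into the proof of the equivalence.

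The closest precedent for our argument is Fan et al. (2024). They compare the dilated entropy with a transition-weighted ordinary entropy to obtain strong convexity in a fixed norm. Related identities appear in Farina et al. (2021a) and Fiegel et al. (2023). Lemma 3.5 is a single-path form of this comparison. Our contribution is to use it at the level of divergences, where it directly gives the second-order bound needed for signed bandit estimates.

**Linear function approximation** Least-squares estimation with forced exploration, and the trace calculation for its variance, come from adversarial linear bandits (Dani et al., 2008; Lattimore & Szepesvári, 2020, Chapter 27). The correction in Section 4 uses optimistic bonuses in the manner of Auer et al. (2002) and Bartlett et al. (2008). Liu et al. (2023) also combine bonuses with control of negative estimates. Zhao et al. (2025) study follow-the-regularized-leader (FTRL) for linear IIEFGs under a title close to that of the source paper. Our theorem numbers and our counterexample refer only to the source manuscript.

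## 2 Preliminaries

**Partially Observable Markov Games** The game has $H$ steps and a finite tree of states. At a state $s$ of step $h$, the max-player observes an infoset $x(s)\in\mathcal X_h$ and the min-player observes an infoset $y(s)$. They choose actions $a\in\mathcal A$ and $b\in\mathcal B$. The max-player receives a random reward in $[-1,1]$ with mean $\bar r_h(s,a,b)$, and the state moves according to an unknown transition kernel.

Let $\mathcal X=\bigcup_h\mathcal X_h$, $X=|\mathcal X|$ and $A=|\mathcal A|$. We take $A\ge2$, since otherwise the regret is zero. We write $i=(x,a)$ for an infoset-action pair and $I_h=\mathcal X_h\times\mathcal A$.

**Perfect Recall and Sequence Form** Both players have perfect recall. In particular, each $x\in\mathcal X_h$ with $h>1$ has a unique parent $(x',a')\in I_{h-1}$. We identify a policy with its realization plan: $\mu(x,a)$ is the product of its action probabilities on the path to $(x,a)$. These plans form a polytope $\Pi_{\max}$.

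Put $\mu(x)=\sum_a\mu(x,a)$, so that $\mu(x,a)=\mu(x)\mu(a|x)$. Then $\mu(x)=1$ on $\mathcal X_1$, and $\mu(x)=\mu(x',a')$ when $x$ has parent $(x',a')$. If $p_{1:h}(s)$ is the product of the transition probabilities leading to $s$, then

$$\mathbb P^{\mu,\nu}(s,a,b)=p_{1:h}(s)\,\mu(x(s),a)\,\nu(y(s),b).\tag{1}$$

**Assumption 2.1** (Linear rewards). *There are features $\phi(s,a,b)\in\mathbb R^d$ of Euclidean norm at most $1$ and unknown vectors $\theta_h$ such that $\bar r_h(s,a,b)=\langle\phi(s,a,b),\theta_h\rangle$.*

**Regret Minimization** In episode $t$ the players use policies $\mu^t$ and $\nu^t$, which may depend on all earlier episodes. At step $h$, the max-player visits the pair $i_h^t$ and receives $r_h^t$. With $V^{\mu,\nu}\in[-H,H]$ the expected total reward, the regret is

$$\mathfrak R^T_{\max}=\max_{u\in\Pi_{\max}}\mathbb E\sum_{t=1}^T\big(V^{u,\nu^t}-V^{\mu^t,\nu^t}\big).$$

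**Additional Notations** The expectation $\mathbb E_t$ is conditional on the earlier episodes and on $\mu^t,\nu^t$. The uniform policy is $\pi$. Products and squares of vectors are taken coordinatewise, and $0\log0=0$.

## 3 Least-Squares Online Mirror Descent

### 3.1 Linear Loss Estimator

For $(x,a)\in I_h$, the source paper defines reach weights, composite features and losses by

$$p^t(x)=\sum_{s\in x,\,b}p_{1:h}(s)\nu^t(y(s),b),\qquad \phi^t(x,a)=-\sum_{s\in x,\,b}p_{1:h}(s)\nu^t(y(s),b)\,\phi(s,a,b),$$

and $\ell^t(x,a)=\langle\phi^t(x,a),\theta_h\rangle$. In its *offline* setting, the learner is given $\phi^t$ before episode $t$. We need $\phi^t$ only after the episode.

By (1), a policy $\mu$ visits $(x,a)$ with probability $p^t(x)\mu(x,a)$. Choosing a policy with $\mu(x,a)=1$ shows that $p^t(x)\le1$. The definitions and (1) therefore give, for $i=(x,a)\in I_h$,

$$\|\phi^t(i)\|_2\le p^t(x)\le1,\qquad V^{\mu,\nu^t}=-\langle\mu,\ell^t\rangle,\qquad \mathbb E_t\big[-r_h^t\mathbf 1\{i_h^t=i\}\big]=\mu^t(i)\ell^t(i).\tag{2}$$

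The least-squares estimator is

$$Q^t_{\mu,h}=\sum_{i\in I_h}\mu(i)\phi^t(i)\phi^t(i)^\top,\qquad \hat\theta^t_h=-r_h^t\,(Q^t_{\mu^t,h})^{-1}\phi^t(i_h^t),\qquad \hat\ell^t(i)=\langle\phi^t(i),\hat\theta_h^t\rangle.\tag{3}$$

Equation (6) of the source paper omits the minus sign in $\hat\theta_h^t$. This is a misprint, since its own unbiasedness claim requires the sign.

For $i\in I_h$, let $\sigma^t(i)=\phi^t(i)^\top(Q^t_{\mu^t,h})^{-1}\phi^t(i)$. Let $\bar p_h^t=\max_{x\in\mathcal X_h}p^t(x)\le1$. The following standard facts are proved in Appendix A.

**Lemma 3.1.** *If $Q^t_{\mu^t,h}$ is invertible, then for every $i\in I_h$,*

$$\mathbb E_t\hat\ell^t(i)=\ell^t(i),\qquad \mathbb E_t[\hat\ell^t(i)^2]\le\bar p^t_h\,\sigma^t(i),\qquad \sum_{j\in I_h}\mu^t(j)\sigma^t(j)\le d.$$

### 3.2 Algorithm Description

For $u,v\in\Pi_{\max}$ with $v>0$, the Bregman divergence of the dilated entropy is

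$$D(u\|v)=\sum_{x\in\mathcal X}D_x(u\|v),\qquad D_x(u\|v)=u(x)\,\mathrm{KL}\big(u(\cdot|x)\,\|\,v(\cdot|x)\big)\ge0,$$

where $D_x=0$ if $u(x)=0$. `LSOMD` starts from $v^1=\pi$. In episode $t$ it plays the realization plan $\mu^t=(1-\gamma)v^t+\gamma\pi$, computes (3), and sets

$$v^{t+1}=\arg\min_{u\in\Pi_{\max}}\ \eta\langle u,\hat\ell^t\rangle+D(u\|v^t).\tag{4}$$

### 3.3 Analysis

The next two statements keep their numbers from the source paper.

**Assumption 3.2.** *For all $t$ and $h$, $\lambda_{\min}(Q^t_{\pi,h})\ge\rho>0$.*

**Theorem 3.3.** *Under Assumptions 2.1 and 3.2, `LSOMD` with*

$$\eta=\sqrt{\frac{\log A}{2TH(d+1/\rho)}},\qquad \gamma=\sqrt{\frac{X^2\log A}{2HT(1+d\rho)\rho}}=\frac{\eta X}{\rho}$$

*satisfies, against any adaptive opponent,*

$$\mathfrak R^T_{\max}\le 2\sqrt{2(d+1/\rho)HTX^2\log A}.$$

**Remark 3.4.** The algorithm presupposes $\gamma<1$. If the formula gives $\gamma\ge1$, then the stated bound is at least $2\gamma HT\ge2HT$, so it holds for any sequence of policies.

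**Technique Overview** For scalars $\alpha\ge0$ and $\beta>0$, let

$$k(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta\ \ge0.$$

Expanding $k(\alpha,\beta e^{-z})\ge0$ gives the familiar inequality behind exponential weights:

$$(\beta-\alpha)z\ \le\ k(\alpha,\beta)+\beta(e^{-z}-1+z)\ \le\ k(\alpha,\beta)+\beta z^2\qquad(z\ge-1).\tag{5}$$

We apply (5) to each coordinate of two consecutive iterates. The usual OMD inequality has a spare term $-D(v^{t+1}\|v^t)$, and the next lemma shows that this term absorbs the resulting values of $k$. Appendix B gives the details.

**Lemma 3.5.** *For all $u,v\in\Pi_{\max}$ with $v>0$,*

$$\sum_{i\in\mathcal X\times\mathcal A}k\big(u(i),v(i)\big)\le X\,D(u\|v).$$

## 4 Least-Squares Follow-the-Regularized-Leader

### 4.1 Algorithm Description

Given positive weights $w(x,a)=w(x)$ and loss estimates $g^t$, FTRL plays

$$\mu^t=\arg\min_{\mu\in\Pi_{\max}}F_t(\mu),\qquad F_t(\mu)=\Phi(\mu)+\eta\sum_{\tau<t}\langle\mu,g^\tau\rangle,\tag{6}$$

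where $\Phi(\mu)=\sum_iw(i)\mu(i)\log(w(i)\mu(i))$. `LSFTRL` takes $g^t=\hat\ell^t$ and uses no forced exploration. The source paper considers two settings.

**(I)** The weights are the reach probabilities of a transition kernel on infosets, so $w\mu$ is a probability distribution on each $I_h$. It is assumed that $p^t(x)\le\lambda w(x')$ for all $t,h$ and $x,x'\in\mathcal X_h$. The learning rate is $\eta=\sqrt{2\log(XA)/(Td\lambda)}$.

**(II)** The weights are $w\equiv1$, and $\eta=\sqrt{2X\log A/(THd)}$.

Set $\kappa=\lambda$ in (I) and $\kappa=1$ in (II). In both cases, $\bar p_h^t\le\kappa w(i)$ for all $i\in I_h$.

### 4.2 Analysis

Theorems 4.2 and 4.4 of the source paper claim regret $\widetilde{\mathcal O}(\sqrt{H^2d\lambda T})$ in (I) and $\widetilde{\mathcal O}(\sqrt{HXdT})$ in (II). Both rest on its Lemma E.2, whose proof multiplies an inequality by $\hat\ell^t(i)$, which may be negative. The conclusions themselves fail.

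**Proposition 4.1.** *There is a game with $H=X=\lambda=1$ and $A=d=2$ in which an adaptive opponent forces `LSFTRL`, in either setting, to have regret at least $T-\mathcal O(T^{2/3})$.*

To correct the algorithm, we clip the estimate from below and subtract a bonus. Inverses in (3) and in $\sigma^t$ are now read as pseudoinverses. Coordinatewise, put

$$\xi^t=\frac{\eta\hat\ell^t}{w},\qquad c^t=\frac{\eta^2\kappa\sigma^t}{w},\qquad z^t=\begin{cases}\max\{\xi^t,-\frac12\}-\frac12c^t&\text{if }c^t\le1,\\-1&\text{if }c^t>1,\end{cases}\qquad g^t=\frac{wz^t}{\eta}.\tag{7}$$

**Theorem 4.2.** *Under Assumption 2.1, the update (6) with the estimates (7) has regret at most $5\sqrt{H^2d\lambda T\log(XA)}$ in setting (I), and at most $6\sqrt{HXdT\log A}$ in setting (II).*

**Remark 4.3.** The regularizers and learning rates are unchanged. Assumption 3.2 is not needed, and $\phi^t$ is used only after episode $t$. Both results of this section are proved in Appendix C.

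## 5 Conclusion

The guarantee for `LSOMD` follows from the standard linear bandit argument and one comparison of divergences. The same scalar inequality (5) gives the rates claimed for `LSFTRL`, once its estimates are bounded from below. We have not revisited the lower bound of the source paper.

## A Properties of the Least-Squares Loss Estimator

*Proof of Lemma 3.1.* Write $Q=Q^t_{\mu^t,h}$ and drop the index $t$. By (2) and $|r_h|\le1$,

$$\mathbb E_t\hat\theta_h=Q^{-1}\sum_{i\in I_h}\mu(i)\phi(i)\phi(i)^\top\theta_h=\theta_h,\qquad \mathbb E_t[\hat\theta_h\hat\theta_h^\top]\preceq Q^{-1}(\bar p_hQ)Q^{-1}=\bar p_hQ^{-1}.$$

These give the first two claims. The sum in the third claim equals $\operatorname{tr}(Q^{-1}Q)=d$. ∎

## B Proof of Regret Guarantee of `LSOMD`

*Proof of Theorem 3.3.* By Remark 3.4, we may assume $\gamma<1$. Fix $u\in\Pi_{\max}$. The iterates are positive and satisfy the standard three-point inequality, which we verify in Appendix B.2:

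$$\eta\langle v^{t+1}-u,\hat\ell^t\rangle\le D(u\|v^t)-D(u\|v^{t+1})-D(v^{t+1}\|v^t).\tag{8}$$

Since $\mu^t\ge\gamma\pi$, we have $\lambda_{\min}(Q^t_{\mu^t,h})\ge\gamma\rho=\eta X$. Hence $|\eta X\hat\ell^t(i)|\le1$ by (2) and (3). Apply (5) with $\alpha=v^{t+1}(i)$, $\beta=v^t(i)$ and $z=\eta X\hat\ell^t(i)$. Summing over $i$, dividing by $X$ and using Lemma 3.5 gives

$$\eta\langle v^t-v^{t+1},\hat\ell^t\rangle\le D(v^{t+1}\|v^t)+\eta^2X\langle v^t,(\hat\ell^t)^2\rangle.\tag{9}$$

Add (8) and (9), and sum over $t$. Each $D_x(u\|\pi)$ is at most $\log A$, so

$$\sum_t\langle v^t-u,\hat\ell^t\rangle\le\frac{X\log A}{\eta}+\eta X\sum_t\langle v^t,(\hat\ell^t)^2\rangle.\tag{10}$$

Lemma 3.1 and $(1-\gamma)v^t\le\mu^t$ give $\mathbb E_t\hat\ell^t=\ell^t$ and $(1-\gamma)\mathbb E_t\langle v^t,(\hat\ell^t)^2\rangle\le Hd$. Since values lie in $[-H,H]$, we also have

$$V^{u,\nu^t}-V^{\mu^t,\nu^t}=\langle\mu^t-u,\ell^t\rangle\le(1-\gamma)\langle v^t-u,\ell^t\rangle+2\gamma H.$$

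Multiplying (10) by $1-\gamma$ and taking expectations therefore yields

$$\mathfrak R^T_{\max}\le\frac{X\log A}{\eta}+\eta XHdT+2\gamma HT\le\frac{X\log A}{\eta}+2\eta XHT(d+1/\rho).$$

For the stated $\eta$, each of the last two terms equals $X\sqrt{2(d+1/\rho)HT\log A}$. ∎

### B.1 Comparing the Two Divergences

*Proof of Lemma 3.5.* Let $K_x=\sum_ak(u(x,a),v(x,a))$. Substituting $u(x,a)=u(x)u(a|x)$ and $v(x,a)=v(x)v(a|x)$ in the logarithm gives the chain rule

$$K_x=k\big(u(x),v(x)\big)+D_x(u\|v).$$

If $x\in\mathcal X_1$, the first term is $k(1,1)=0$. If $x$ has parent $(x',a')$, that term is one of the nonnegative summands of $K_{x'}$, so $K_x\le K_{x'}+D_x(u\|v)$. Iterating along the path to $x$ gives $K_x\le D(u\|v)$. Now sum over the $X$ infosets. ∎

### B.2 The Three-Point Inequality

Inequality (8) is first-order optimality for (4) (cf. Chen & Teboulle, 1993). Suppose inductively that $v=v^t>0$. The objective is continuous on the compact set $\Pi_{\max}$, so it has a minimizer $v^+$.

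We first check that $v^+>0$. Otherwise, a zero coordinate of least depth satisfies $v^+(x,a)=0<v^+(x)$. Move from $v^+$ to $(1-\varepsilon)v^++\varepsilon v$. The linear term changes by $\mathcal O(\varepsilon)$. No $D_{x'}(\cdot\|v)$ increases, because each is convex (a perspective of KL) and minimized at $v$. The term $D_x$ changes by $C\varepsilon\log\varepsilon+\mathcal O(\varepsilon)$ with $C>0$. So the objective decreases for small $\varepsilon$, a contradiction.

The gradient of $D(\cdot\|v)$ at $v^+$ is $G(x,a)=\log\big(v^+(a|x)/v(a|x)\big)$. Optimality and the definition of $D$ now give

$$\eta\langle v^+-u,\hat\ell^t\rangle\le\langle u,G\rangle-\langle v^+,G\rangle=D(u\|v)-D(u\|v^+)-D(v^+\|v).\qquad∎$$

## C Proofs for `LSFTRL`

### C.1 Proof of Proposition 4.1

Take one state, $\mathcal A=\mathcal B=\{1,2\}$, and the deterministic reward $\mathbf 1\{a=b\}$. Let $\theta_1=e_1$, and let the feature be $e_1$ if $a=b$ and $e_2$ otherwise. Both settings have $w\equiv1$ and $\eta=\sqrt{(\log2)/T}$.

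Against a pure action of the opponent, the two composite features are orthonormal. Thus $\hat\ell^t(a)=-r^t\mathbf 1\{a=a^t\}/\mu^t(a)$, and (6) is exponential weights. The log-odds $W=\log(\mu^t(1)/\mu^t(2))$ start at $0$. They increase by $\eta/\mu^t(1)$ if both players choose $1$, decrease by $\eta/\mu^t(2)$ if both choose $2$, and otherwise stay fixed.

Let $T$ be large and put $L=\frac23\log T$. The opponent computes $W$ from the history and plays in three phases.

1. *Play $1$ until $W\ge L$.* Here $W\ge0$, so in each episode $W$ increases with probability at least $1/2$, by an amount in $[\eta,2\eta]$. The phase has expected length at most $2(L/\eta+1)=\mathcal O(\sqrt T\log T)$. It ends with $W\in[L,L+2\eta]$.
2. *Play $2$ until the learner plays $2$.* Until then, $1/\mu^t(2)=1+e^W$ is constant and lies in $[T^{2/3},1+e^{2\eta}T^{2/3}]$. The phase has expected length $\mathcal O(T^{2/3})$. It ends with $W\le L+2\eta-\eta T^{2/3}\le-2\log T$.
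3. *Play $1$ thereafter.* Now $W$ stays fixed until the learner plays $1$. The probability that this happens by episode $T$ is at most $T\cdot T^{-2}$. The learner's expected reward in this phase is therefore at most $1$.

The learner earns $\mathcal O(T^{2/3})$ in expectation. The fixed action $1$ earns $1$ in every episode outside the second phase, which is $T-\mathcal O(T^{2/3})$ in expectation. ∎

Keeping the misprinted sign in the estimator does not help. The constant opponent $b=1$ then keeps $W\le0$ and forces regret at least $T/2$.

### C.2 Proof of Theorem 4.2

Let $P=\max_{\Pi_{\max}}(-\Phi)$, and note that $\Phi\le0$. We show that

$$\mathfrak R^T_{\max}\le P/\eta+3\eta\kappa dHT.\tag{11}$$

We may assume $\eta\kappa\le1$, since the regret is at most $2HT$.

Every $\mu^t$ is positive, because moving from a point with a zero coordinate toward $\pi$ changes $F_t$ by $C\varepsilon\log\varepsilon+\mathcal O(\varepsilon)$ with $C>0$. All features of step $h$ therefore lie in the range of $Q=Q^t_{\mu^t,h}$. The identities $\phi^t(i)^\top Q^+Q=\phi^t(i)^\top$, $Q^+QQ^+=Q^+$ and $\operatorname{tr}(Q^+Q)\le d$ show that Lemma 3.1 holds with pseudoinverses.

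**Bias and variance.** Fix $t$ and $i=(x,a)$, drop them from the notation, and put $m=\eta\ell/w$. Since $|\ell|\le p^t(x)\le\kappa w$, we have $|m|\le1$. Lemma 3.1 gives $\mathbb E_t\xi=m$ and $\mathbb E_t\xi^2\le c$. We claim that

$$z\ge-1,\qquad \mathbb E_tz\le m,\qquad \mathbb E_t[z-z^2]\ge m-3c.\tag{12}$$

If $c>1$, then $z=-1$ and all three statements are immediate. If $c\le1$, then $z\ge-1$ by (7). The inequalities $\xi\le\max\{\xi,-\frac12\}\le\xi+\xi^2/2$ give $m-c/2\le\mathbb E_tz\le m$. Moreover, $\mathbb E_tz^2\le2\mathbb E_t\xi^2+c^2/2\le5c/2$. This proves (12).

**Regret.** The Bregman divergence of $\Phi$ is $\sum_iw(i)k(u(i),v(i))$. Optimality of $\mu^t$, followed by (5), gives

$$F_{t+1}(\mu^{t+1})-F_t(\mu^t)\ge\langle\mu^{t+1},wz^t\rangle+\sum_iw(i)\,k\big(\mu^{t+1}(i),\mu^t(i)\big)\ge\big\langle\mu^t,w(z^t-(z^t)^2)\big\rangle.$$

Sum over $t$. For any fixed $u\in\Pi_{\max}$ we have $F_{T+1}(\mu^{T+1})\le F_{T+1}(u)$, so

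$$\sum_t\big\langle\mu^t,w(z^t-(z^t)^2)\big\rangle\le P+\sum_t\langle u,wz^t\rangle.$$

Taking expectations and using (12) and Lemma 3.1 yields

$$\eta\,\mathbb E\sum_t\langle\mu^t-u,\ell^t\rangle\le P+3\eta^2\kappa\,\mathbb E\sum_t\langle\mu^t,\sigma^t\rangle\le P+3\eta^2\kappa dHT,$$

which is (11).

In setting (I), $-\Phi$ is a sum of $H$ entropies of distributions on at most $XA$ points, so $P\le H\log(XA)$. In setting (II), an infoset contributes at most $-\mu(x)\log\mu(x)+\mu(x)\log A\le1+\log A$, so $P\le(1+1/\log2)X\log A$. Substituting the learning rates into (11) gives the constants $1/\sqrt2+3\sqrt2<5$ and $(1+1/\log2)/\sqrt2+3\sqrt2<6$. ∎
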